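# Convex tensor models for limited memory data: how high must the order be?

Claude

*Autonomous unpublished manuscript*

**Abstract** The modified limited memory BFGS method takes its curvature from a fourth order tensor model, and it needs a safeguard because that curvature can be negative. We ask what order a tensor model needs if it is to be convex and to match all $m+1$ stored function values and gradients. Suppose that the points are affinely independent and that the objective is uniformly convex with global condition number $\kappa$. For $m\ge2$ we prove that the worst-case order lies between $2\sqrt{1+(m-1)(\kappa-1)}$ and $C\sqrt m\,\kappa^{1/4}(\kappa^{1/4}+\ln m)$, where $C$ is an absolute constant. It is therefore $\Theta(\sqrt{m\kappa})$ when $\kappa\ge\max\{2,\ln^4m\}$, in contrast with $\Theta(\kappa^{1/4})$ for a single pair. The upper bound depends neither on the dimension nor on the spacing of the points. When the linearization errors between the points differ by at most a fixed factor greater than one, the worst-case order is $\Theta(\ln m)$.

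**Keywords** Large scale nonlinear optimization · Limited memory methods · Tensor model · Convex polynomial · Hermite interpolation

**Mathematics Subject Classification** 90C06 · 90C53 · 41A29

## 1 Introduction

We study the models that a limited memory method can build for the problem

$$\min f(x),\qquad x\in\mathbb R^n,$$

where $f$ is smooth and uniformly convex and $n$ is large. We write $g$ for the gradient of $f$ and $G$ for its Hessian.

The LBFGS method of Liu and Nocedal [7] keeps $m$ correction pairs, which describe $m+1$ iterates and their gradients. Biglari and Ebadian [2] use the function values as well. From a fourth order tensor model they obtain, for each pair $(s,y)$, a factor $\beta$ by which $y$ is multiplied. Each pair is treated on its own. The factor can be negative even for a uniformly convex function, so it is truncated as in [16].

A single uniformly convex polynomial fitted to the whole memory would have a positive definite Hessian everywhere, and no truncation would be needed. This raises our question. Does a convex tensor model that reproduces all stored values and gradients exist, and what order does it need?

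Schnabel and Chow [12] fit quartic models to past values and gradients, and Welzel and Hauser [15] update higher derivative tensors by secant conditions. Neither construction imposes convexity. The models of Nesterov [9] and of Ahmadi, Chaudhry and Zhang [1] are convex, but they use exact higher derivatives at one point. Convex interpolation at several points is understood when the interpolant need not be a polynomial, see Carnicer [3] and Taylor, Hendrickx and Glineur [14]. The closest work on polynomials of given degree is that of Edelman and Micchelli [5], who describe the admissible end slopes on an interval. We know of no earlier degree bound in terms of the memory and the condition number.

Let $d(m,\kappa)$ be the least order that suffices for all data on $m+1$ affinely independent points from functions of condition number at most $\kappa$. Our main result is that, for $m\ge2$,

$$2\sqrt{1+(m-1)(\kappa-1)}\;\le\; d(m,\kappa)\;\le\; C\sqrt m\,\kappa^{1/4}\bigl(\kappa^{1/4}+\ln m\bigr). \tag{1}$$

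The two sides agree up to an absolute factor when $\kappa\ge\max\{2,\ln^4m\}$. Even finiteness is not obvious. No fixed order works for three collinear points, yet (1) covers affinely independent points arbitrarily close to a line.

Section 2 derives the interpolation conditions and treats a single pair. The lower bound is proved in Sect. 3, and the upper bound in Sect. 4. In Sect. 5 we show that data of comparable size need only logarithmic order. Section 6 concludes.

## 2 Derivation of the interpolation conditions

Put $I=\{0,\dots,m\}$ and $N=m+1$. The data are triples $(x_i,f_i,g_i)$, $i\in I$. A *convex model of order $d$* is a polynomial $p$ of degree at most $d$, convex on $\mathbb R^n$, with

$$p(x_i)=f_i,\qquad \nabla p(x_i)=g_i\qquad(i\in I).$$

A convex polynomial that is not affine has even degree, so $d$ is always a positive even integer. All constants implied by $O(\cdot)$ and $\asymp$ are absolute.

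**Assumption 1** *(a) The points $x_0,\dots,x_m$ are affinely independent.*

*(b) The data come from a twice continuously differentiable function $f$ with*

$$M_1\|z\|^2\le z^TG(x)z\le M_2\|z\|^2\qquad\text{for all }x,z\in\mathbb R^n,$$

*where $M_1>0$ and $M_2/M_1\le\kappa$.*

Thus $d(m,\kappa)$ is the least $d$ such that all data satisfying Assumption 1, in every dimension, have a convex model of order $d$.

We describe the data by their linearization errors

$$D_{ij}=f_i-f_j-g_j^T(x_i-x_j).$$

The matrix $D$ belongs to the space $\mathcal Z$ of real $N\times N$ matrices with zero diagonal. For a differentiable function $\psi$ of one variable and a vector $u\in\mathbb R^I$, define $B[\psi,u]\in\mathcal Z$ by

$$B[\psi,u]_{ij}=\psi(u_i)-\psi(u_j)-\psi'(u_j)(u_i-u_j).$$

Let $\mathcal R_d$ be the convex cone generated by these matrices, as $u$ ranges over $\mathbb R^I$ and $\psi$ over the convex polynomials of degree at most $d$.

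**Lemma 1** *Let the points be affinely independent.*

*(a) If $D$ is interior to $\mathcal R_d$, the data have a uniformly convex model of order $d$.*

*(b) Suppose that, for some norm on $\mathcal Z$, every $E$ with $\|E-D\|\le1$ has distance at most $1/2$ from $\mathcal R_d$. Then $D$ is interior to $\mathcal R_d$.*

*Proof* (a) For small $\mu>0$, the matrix with entries $D_{ij}-\frac\mu2\|x_i-x_j\|^2$ is a finite sum $\sum_\nu B[\psi_\nu,u_\nu]$. By affine independence, each $u_\nu$ lists the values of an affine function $\ell_\nu$ at the points. Let $p_1$ be $\frac\mu2\|x\|^2+\sum_\nu\psi_\nu(\ell_\nu(x))$ plus an affine function chosen so that $p_1(x_i)=f_i$.

The linearization errors of $p_1$ are the $D_{ij}$. Hence $v_j=g_j-\nabla p_1(x_j)$ is orthogonal to the affine hull of the points. Let $v$ be an affine map with $v(x_j)=v_j$, and let $z(x)$ be the component of $x-x_0$ orthogonal to the hull. Then

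$$p(x)=p_1(x)+v(x)^Tz(x)+M\|z(x)\|^2$$

matches the data. For large $M$ the quadratic $\frac\mu2\|x\|^2+v^Tz+M\|z\|^2$ has a positive definite Hessian, so $p$ is uniformly convex.

(b) Otherwise there is a linear functional $W$ of dual norm one with $W\ge W(D)$ on $\mathcal R_d$. Some $E$ with $\|E-D\|=1$ has $W(E)=W(D)-1$, and its distance from $\mathcal R_d$ is at least one. ∎

We first take $m=1$, with $x_0$ the current iterate, $s=x_0-x_1$ and $y=g_0-g_1$. Put $h(t)=s^TG(x_1+ts)s$. The factor used in [2] is $\beta=1+\phi/s^Ty$, where $\phi=4(f_1-f_0)+2(g_0+g_1)^Ts$. It satisfies

$$\frac{\beta-1}{2}=\frac{D_{10}-D_{01}}{D_{10}+D_{01}}=\frac{\int_0^1(2t-1)h(t)\,dt}{\int_0^1h(t)\,dt}. \tag{2}$$

The range of this quotient over nonnegative polynomials is classical, see [13, Sect. 7.72] and compare [5]. We record its consequence for comparison with (1).

**Proposition 1** *Let $\kappa>1$, and let $\xi_l$ be the largest zero of the Legendre polynomial of degree $l$. Then $d(1,\kappa)\le2l$ if and only if $(\sqrt\kappa-1)/(\sqrt\kappa+1)\le\xi_l$.*

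*Proof* Let $h\ge0$ be a nonzero polynomial of degree at most $2l-2$. Gauss quadrature with $l$ nodes shows that the quotient (2) lies in $[-\xi_l,\xi_l]$. The end points are attained by the squared Lagrange polynomials of the extreme nodes. So a model of order $2l$ exists only if the quotient lies in this interval. By Lemma 1(a), one does exist if the quotient lies in its interior.

Put $\xi=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Over continuous $h$ with $1\le h\le\kappa$,

$$\sup\int_0^1(2t-1-\xi)h(t)\,dt=\tfrac14\bigl[\kappa(1-\xi)^2-(1+\xi)^2\bigr]=0,$$

and the supremum is not attained. By symmetry, the quotients allowed by Assumption 1 fill the open interval $(-\xi,\xi)$. ∎

It is known that $1-\xi_l\sim j_0^2/(2l^2)$, where $j_0=2.4048\ldots$ is the first zero of the Bessel function $J_0$ [13]. Hence $d(1,\kappa)\sim j_0\kappa^{1/4}$. For a single pair, order four always suffices exactly when $\kappa\le7+4\sqrt3$.

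## 3 Lower bound on the order

We shall use Lukács' inequality: a polynomial $h$ of degree at most $2l-2$ that is nonnegative on $\mathbb R$ satisfies

$$h(0)\le l^2\int_0^1h(t)\,dt. \tag{3}$$

To see this, write $h$ as a sum of squares and expand each squared polynomial in the orthonormal Legendre basis of $[0,1]$. The Cauchy–Schwarz inequality then gives the factor $\sum_{k<l}(2k+1)=l^2$.

The hard data consist of steps whose lengths decrease rapidly. Each step lowers the curvature that the model can have at the newest point, and the last step requires that curvature to be at least $\kappa$.

**Theorem 1** *Let $m\ge2$ and $\kappa>1$. If $d(m,\kappa)\le2l$, then*

$$1-\frac1\kappa\le\Bigl(1-\frac1{l^2}\Bigr)^{m-1}. \tag{4}$$

*In particular, $d(m,\kappa)\ge2\sqrt{1+(m-1)(\kappa-1)}$.*

*Proof* Choose a smooth function $\Phi$ with $\Phi(0)=\Phi'(0)=0$ such that $\Phi''$ is nonincreasing, equals $\kappa$ on $(-\infty,-1]$ and equals $1$ on $[0,\infty)$. On $\mathbb R\times\mathbb R^m$ let $f(t,\zeta)=\Phi(t)+\frac12\|\zeta\|^2$. Take $x_0=0$ and $x_j=(t_j,e_j)$, where $e_j$ is the $j$th unit vector and

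$$t_j=\epsilon^{\,j-m-1}\quad(1\le j<m),\qquad t_m=-\epsilon^{-1}.$$

Assumption 1 holds, and $t_{j+1}=\pm\epsilon t_j$. Put $\gamma_j=1$ for $j<m$ and $\gamma_m=\kappa$. As $\epsilon\to0$,

$$\frac{f_j}{t_j^2}\to\frac{\gamma_j}2,\qquad \frac{g_j^Tx_i}{t_it_j}\to\gamma_j\qquad(1\le i,j\le m). \tag{5}$$

Let $p=p_\epsilon$ be a convex model of order $2l$. Since $p(0)=0$ and $\nabla p(0)=0$, we have $p\ge0$. Nonnegative convex polynomials of bounded degree that are bounded at the vertices of a full-dimensional simplex are bounded on that simplex. Their coefficients therefore converge along a subsequence. We pass to such subsequences without further mention.

For $j=1,\dots,m-1$ we construct vectors $v_j=\sum_{i=1}^jz_{ji}x_i/t_i$. The coefficients $z_{ji}$ will be independent of $\epsilon$ and have sum one, and the polynomials $a\mapsto t_j^{-2}p(at_jv_j)$ will converge to a limit $q_j$. We write $\Lambda_j=q_j''(0)$.

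Start with $v_1=x_1/t_1$. By (5), the limit $q_1$ exists and $\int_0^1q_1''=1$. So (3) gives

$$\Lambda_1\le l^2. \tag{6}$$

Given $v_j$, consider the convex polynomials

$$F(a,b)=t_j^{-2}p(at_jv_j+bx_{j+1}),\qquad \widetilde F(a,b)=t_{j+1}^{-2}p(at_{j+1}v_j+bx_{j+1}).$$

They are related by $\widetilde F(a,b)=\epsilon^{-2}F(\pm\epsilon a,b)$.

We have $F(1,0)\to q_j(1)$ and $F(0,1)\to0$. So $F$ has a limit, which vanishes on a segment of the line $a=0$ and hence on the whole line. A finite convex function that is constant on a line is constant on all parallel lines [11, Sect. 8]. The limit of $F$ is therefore $q_j(a)$.

Next, $\widetilde F(1,0)\to\Lambda_j/2$ and $\widetilde F(0,1)\to\gamma_{j+1}/2$, so $\widetilde F$ also has a limit $F_*$. The coefficient of $a^k$ in $\widetilde F$ is $(\pm\epsilon)^{k-2}$ times that in $F$. Consequently

$$F_*(a,b)=\tfrac12\Lambda_ja^2+aP(b)+A(b)$$

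for some polynomials $P$ and $A$. Convexity in $b$ for every real $a$ forces $P''=0$. From $\nabla p(0)=0$ and (5) we get $P(0)=A'(0)=0$ and $P(1)=A'(1)=\gamma_{j+1}$. Thus

$$F_*(a,b)=\tfrac12\Lambda_ja^2+\gamma_{j+1}ab+A(b),\qquad\int_0^1A''=\gamma_{j+1}.$$

Convexity of $F_*$ gives $\Lambda_jA''\ge\gamma_{j+1}^2$ on $\mathbb R$. Integrating over $[0,1]$ yields

$$\Lambda_j\ge\gamma_{j+1}. \tag{7}$$

Put $\eta_j=1-1/\Lambda_j\in[0,1)$, and suppose now that $j<m-1$, so that $\gamma_{j+1}=1$. Applying (3) to $A''-1/\Lambda_j$ gives $A''(0)\le1/\Lambda_j+l^2\eta_j$. Define

$$v_{j+1}=(1-c)v_j+c\,\frac{x_{j+1}}{t_{j+1}},\qquad c=\frac{\Lambda_j}{l^2+\Lambda_j\eta_j}.$$

Then $q_{j+1}(a)=F_*((1-c)a,ca)$, and

$$\begin{aligned}\Lambda_{j+1}&=\Lambda_j(1-c)^2+2c(1-c)+c^2A''(0)\\&\le\Lambda_j(1-c\eta_j)^2+c^2l^2\eta_j=\frac{\Lambda_jl^2}{l^2+\Lambda_j\eta_j}.\end{aligned}$$

Since (7) also holds for $j+1$, we may take reciprocals and obtain $\eta_{j+1}\le(1-l^{-2})\eta_j$. With (6), this gives $\eta_{m-1}\le(1-l^{-2})^{m-1}$. On the other hand, (7) gives $\eta_{m-1}\ge1-1/\kappa$. This proves (4).

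Inequality (4) forces $l>1$, and it can be written as

$$\Bigl(1+\frac1{l^2-1}\Bigr)^{m-1}\le1+\frac1{\kappa-1}.$$

Bernoulli's inequality now yields $l^2-1\ge(m-1)(\kappa-1)$. ∎

For a fixed order, (4) shows that the admissible value of $\kappa-1$ is exponentially small in $m$. Table 1 includes the memories $m=3,5,7$ tested in [2].

**Table 1** Condition numbers above which some data have no convex model of order $d$, rounded up. The first column is the exact threshold of Proposition 1. The others come from (4).

| | $m=1$ | $m=2$ | $m=3$ | $m=5$ | $m=7$ |
|---|---|---|---|---|---|
| $d=4$ | 13.93 | 4 | 2.29 | 1.47 | 1.22 |
| $d=6$ | 61.99 | 9 | 4.77 | 2.67 | 1.98 |
| $d=8$ | 179.7 | 16 | 8.26 | 4.40 | 3.12 |

*Remark 1* Without Assumption 1(a), no order suffices for any $\kappa>1$. Sample $\Phi$ at $-1$, $0$ and $t$, and let $t\to\infty$. A convex model is bounded by $t^2/2$ on $[0,t]$. If its order is fixed, its $k$th coefficient is therefore at most a constant times $t^{2-k}$ in modulus. In the limit a quadratic would match the data at $-1$ and $0$. This is impossible, because the quotient (2) for this pair is not zero.

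## 4 The construction

The building block is a convex polynomial that bends sharply near the origin and is almost flat on the rest of $[0,1]$. It comes from a product of kernels of Jackson type [4].

**Lemma 2** *Let $w,\eta,\delta\in(0,\frac12]$. There is a polynomial $\psi$, convex on $\mathbb R$ and of degree $O\bigl(\eta^{-1/2}+w^{-1/2}\ln\frac1{w\delta}\bigr)$, such that*

$$\psi'(0)=-1,\qquad\psi(w)=\psi'(w)=0,\qquad\psi(0)\le\eta,\qquad\psi''\le\delta\ \text{ on }[w,1].$$

*Proof* For odd $q$, the identity $S_q(\sin^2\vartheta)=\sin(q\vartheta)/(q\sin\vartheta)$ defines a polynomial of degree $(q-1)/2$. It has $S_q(0)=1$ and $S_q(t)^2\le\min\{1,1/(q^2t)\}$ on $(0,1]$.

Let $q'$ be the least odd integer with $q'\ge2w^{-1/2}$, and $\nu$ the least integer with $4^\nu\ge32/(w\delta)$. Let $q$ be the least odd integer with $q\ge\max\{\nu q',7\eta^{-1/2}\}$. The polynomial $h=S_q^6S_{q'}^{2\nu}$ is nonnegative and has degree at most $4q$. Also $h(0)=1$, and $h\le1$ on $[0,1]$. Markov's inequality gives $|h'|\le16q^2$ on $[0,1]$, so $Z=\int_0^wh\ge1/(32q^2)$.

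Define $\psi$ by $\psi''=h/Z$ and $\psi(w)=\psi'(w)=0$. Then $\psi'(0)=-1$, and

$$\psi(0)=\int_0^wt\psi''(t)\,dt\le32q^2\int_0^\infty t\min\{1,(q^2t)^{-3}\}\,dt=\frac{48}{q^2}\le\eta.$$

On $[w,1]$ we have $\psi''\le32q^2(q^2w)^{-1}4^{-\nu}\le\delta$. ∎

To handle points at very different distances, we split the data by scales and clusters. This is a standard device in Whitney-type extension problems, see for example [6]. Here each piece must also be nonnegative, and it must be realized by polynomials, which cannot be localized exactly.

**Theorem 2** *There is an absolute constant $C$ such that, for $m\ge2$, all data satisfying Assumption 1 have a uniformly convex model of order at most*

$$C\sqrt m\,\kappa^{1/4}\bigl(\kappa^{1/4}+\ln m\bigr).$$

*Proof* *Step 1: reduction to an approximation problem.* Give $I$ the metric

$$r_{ij}=\tfrac12\max\Bigl\{\sqrt{M_1}\,\|x_i-x_j\|,\ \|g_i-g_j\|/\sqrt{M_2}\Bigr\}.$$

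Lipschitz constants of functions on $I$ refer to this metric. For $E\in\mathcal Z$ and indices $i,i',j,j'$, write $\Delta E=E_{ij}-E_{i'j}-E_{ij'}+E_{i'j'}$. Let $\|E\|$ be the least constant such that, for all indices,

$$|E_{ij}|\le\|E\|\,r_{ij}^2,\qquad|\Delta E|\le\|E\|\,r_{ii'}r_{jj'}. \tag{8}$$

If $E$ has nonnegative entries, the first inequality follows from the second with $i'=j$ and $j'=i$. We also note that

$$\Delta B[\psi,u]=-(u_i-u_{i'})\bigl(\psi'(u_j)-\psi'(u_{j'})\bigr). \tag{9}$$

Assumption 1(b) gives $D_{ij}\ge\frac{M_1}2\|x_i-x_j\|^2$ and $D_{ij}\ge\|g_i-g_j\|^2/(2M_2)$, see [8, Theorem 2.1.5]. Hence $D_{ij}\ge2r_{ij}^2$. Since $\Delta D=-(x_i-x_{i'})^T(g_j-g_{j'})$, we also have $\|D\|\le4\sqrt\kappa$.

Put $K=5\sqrt\kappa$. By Lemma 1, it suffices to show that every $E\in\mathcal Z$ with

$$E_{ij}\ge r_{ij}^2,\qquad\|E\|\le K$$

has distance at most $1/2$ from $\mathcal R_d$, for one value of $d$ of the stated size. For such $E$, (8) implies

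$$|E_{ij}-E_{ij'}|\le Kr_{jj'}(r_{ij}+r_{jj'}),\qquad|E_{ij}-E_{i'j}|\le Kr_{ii'}(r_{i'j}+r_{ii'}). \tag{10}$$

Put $L=82K$ and $\sigma=1/(100NK)$. Let $\psi$ be given by Lemma 2 with $\eta=w/(20L)$, and let $d$ be its degree. The numbers $w$ and $\delta$ are chosen in Step 5, and no implied constant below depends on them. Define

$$\chi(t)=\min\{1,\max\{0,2-t\}\},\qquad\theta(t)=\frac Lw\,\psi\bigl(w\chi(2t)\bigr).$$

The function $\theta$ vanishes for $t\le\frac12$ and is constant for $t\ge1$. It takes values in $[0,\frac1{20}]$ and is $2L$-Lipschitz.

*Step 2: splitting by scales.* A *scale* $R$ is an integer power of $4$. The *$R$-clusters* are the components of the graph on $I$ that joins $i$ and $i'$ when $r_{ii'}\le\sigma R$. Each has diameter at most $R/100$ and lies in a $4R$-cluster.

Choose a centre in every cluster. Put $\rho_R(i,j)=r_{kj}/R$, where $k$ is the centre of the $R$-cluster containing $i$. Then

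$$|\rho_R(i,j)-r_{ij}/R|\le1/100. \tag{11}$$

Let $\omega_R=\chi(\rho_{4R})-\chi(\rho_R)$. By (11), $\chi(\rho_R)>0$ implies $\chi(\rho_{4R})=1$, and $\rho_R\ge9$ implies $\chi(\rho_{4R})=0$. So $0\le\omega_R\le1$, and $\omega_R=0$ unless $1<\rho_R<9$. For $i\ne j$ the sum $\sum_R\omega_R(i,j)$ telescopes to one.

Let $\mathcal S$ be the set of scales $R$ for which some distance lies in $(R,9R)$. It has at most $N^2$ elements, and $\omega_R=0$ for $R\notin\mathcal S$. Define

$$T_{ij}=\sum_{R\in\mathcal S}R^2\theta\bigl(\rho_R(i,j)\bigr).$$

By (11), only scales $R<2.05\,r_{ij}$ contribute. Summing the geometric series gives $0\le T_{ij}\le r_{ij}^2/4$. We now have the exact decomposition

$$E_{ij}=\sum_{R\in\mathcal S}\Bigl[\omega_R(i,j)(E_{ij}-T_{ij})+R^2\theta\bigl(\rho_R(i,j)\bigr)\Bigr]. \tag{12}$$

For $R\in\mathcal S$ and an $R$-cluster $A$, let $E^{R,A}$ equal the bracket in the rows $i\in A$ and zero in the other rows. Then $E$ is the sum of these matrices, and there are at most $N^3$ of them.

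*Step 3: nonnegative factors.* Fix $R$ and $A$, and let $k$ be the centre of $A$. Dividing distances by $R$ and matrices by $R^2$ preserves the norm (8). We therefore take $R=1$ in Steps 3 and 4.

For $i\in A$ the function $\omega(j)=\omega_1(i,j)$ does not depend on $i$. It is $2$-Lipschitz and vanishes outside $J=\{j:1<r_{kj}<9\}$.

Consider $T_{ij}$ for $i\in A$ and $j\in J$. By (11), its terms of scale at most $1/4$ are constant, and those of scale at least $64$ vanish. The remaining terms, at most three, are independent of $i\in A$ and are $O(K)$-Lipschitz in $j$. Hence $T_{ij}=T_{kj}$. By (10), the function $j\mapsto E_{kj}-T_{kj}$ is $O(K)$-Lipschitz on $J$, with values in $[\frac34,81K]$.

Take a minimum spanning tree of $A$, rooted at $k$. An edge $e$ from a parent $e^-$ to a child $e^+$ has length $\ell_e\le\sigma$. Let $A_e$ consist of $e^+$ and its descendants. By minimality of the tree and the definition of clusters, the distance from $A_e$ to $I\setminus A_e$ is $\ell_e$. Put

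$$h_e(j)=(E_{e^+j}-E_{e^-j})/\ell_e.$$

This function is $K$-Lipschitz by (8), and $|h_e|\le10K$ on $J$ by (10). Summing along paths of the tree gives

$$E_{ij}=E_{kj}+\sum_e\ell_e\mathbf 1_{A_e}(i)\,h_e(j)\qquad(i\in A). \tag{13}$$

For each edge define

$$\lambda_e=\frac1N,\qquad a_e=40NK\ell_e\mathbf 1_{A_e},\qquad b_e(j)=\omega(j)\Bigl(E_{kj}-T_{kj}+\frac{h_e(j)}{40K}\Bigr).$$

Add one further index $e=0$, with

$$\lambda_0=2,\qquad a_0=\frac12\Bigl(\mathbf 1_A-\frac1N\sum_{e\ne0}a_e\Bigr),\qquad b_0(j)=\omega(j)(E_{kj}-T_{kj}).$$

Then $\sum_e\lambda_e\le3$ and $\sum_e\lambda_ea_e=\mathbf 1_A$. By (13),

$$E^{1,A}_{ij}=\sum_e\lambda_e\,a_e(i)\bigl(b_e(j)+\theta(r_{kj})\bigr). \tag{14}$$

Each $a_e$ vanishes outside $A$, takes values in $[0,\frac12]$ and is $\sigma^{-1}$-Lipschitz. Each $b_e$ satisfies $0\le b_e\le L\omega$ and is $O(K)$-Lipschitz on $J$. The bound $b_e\le L\omega$ extends this Lipschitz estimate to all of $I$.

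*Step 4: approximation of one product.* Let $(a,b)$ be one of the pairs $(a_e,b_e)$. Put

$$c(j)=b(j)-L\chi(2r_{kj})\in[-L,L].$$

The function $c$ is $O(K)$-Lipschitz. It equals $-L$ where $r_{kj}\le\frac12$ and vanishes where $r_{kj}\ge9$. For $0\le s\le2L$ define

$$\alpha_s(j)=w\min\Bigl\{1,\max\Bigl\{0,\frac{s-c(j)}L\Bigr\}\Bigr\},\qquad u_s=\alpha_s+a.$$

Then $0\le u_s\le1$, and $\alpha_s=w$ wherever $a>0$. Direct integration gives

$$-\int_0^{2L}\psi'(\alpha_s(j))\,ds=\Gamma(c(j)),\qquad
\Gamma(t)=\begin{cases}t+\frac Lw\psi(0),&0\le t\le L,\\[2pt]\frac Lw\psi(-wt/L),&-L\le t\le0.\end{cases} \tag{15}$$

The function $\Gamma$ is $1$-Lipschitz. Treating the cases $r_{kj}\ge1$ and $r_{kj}<1$ separately, we see that $\Gamma(c(j))=b(j)+\theta(r_{kj})$.

Write $\psi=\psi_0+\psi_1$, where $\psi_0(t)=\psi(\min\{t,w\})$ and $\psi_1(t)=\psi(\max\{t,w\})$. Both are convex and continuously differentiable. At every index we have

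$$\psi_0(u_s)=\psi(\alpha_s),\qquad\psi_0'(u_s)=\psi'(\alpha_s),\qquad a\,\psi'(\alpha_s)=0.$$

Therefore $B[\psi_0,u_s]_{ij}=B[\psi,\alpha_s]_{ij}-a(i)\psi'(\alpha_s(j))$. By (15),

$$\int_0^{2L}B[\psi,u_s]_{ij}\,ds=a(i)\bigl(b(j)+\theta(r_{kj})\bigr)+U_{ij}+V_{ij}, \tag{16}$$

where

$$U=\int_0^{2L}B[\psi,\alpha_s]\,ds,\qquad V=\int_0^{2L}B[\psi_1,u_s]\,ds.$$

The matrix on the left of (16) lies in the closure of $\mathcal R_d$. The errors $U$ and $V$ have nonnegative entries, so only their mixed differences need to be estimated.

We have $|\alpha_s(i)-\alpha_s(i')|\le\frac wL|c(i)-c(i')|$. By monotonicity, $\psi'(\alpha_s(j))-\psi'(\alpha_s(j'))$ does not change sign as $s$ varies. Hence (9) and (15) give

$$|\Delta U|\le\frac wL\,|c(i)-c(i')|\,|c(j)-c(j')|. \tag{17}$$

The function $\psi_1'$ is $\delta$-Lipschitz on $[0,1]$, and $u_s$ is $O(NK)$-Lipschitz. So (9) gives

$$\|V\|=O(\delta N^2K^3). \tag{18}$$

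*Step 5: summing the errors.* Return to the original metric. Multiply (16) by $\lambda_eR^2$ and sum over all triples $(R,A,e)$. By (12) and (14), the closure of $\mathcal R_d$ contains $E+\overline U+\overline V$, where $\overline U$ and $\overline V$ are the summed errors. From (18) we get $\|\overline V\|=O(\delta N^5K^3)$.

To estimate $\overline U$, we claim that for all $i,i'$,

$$\sum_{R,A,e}\lambda_eR^2\bigl(c(i)-c(i')\bigr)^2=O(NK^2r_{ii'}^2), \tag{19}$$

where $c$ is the function attached to the triple. Each term satisfies $R|c(i)-c(i')|=O(K\min\{R,r_{ii'}\})$.

The weights $\lambda_e$ at any one scale sum to at most $3N$. So the scales $R\le4r_{ii'}$ contribute a geometric series with sum $O(NK^2r_{ii'}^2)$.

Now let $R>4r_{ii'}$. The function $c$ is constant on $\{j:r_{kj}\le R/2\}$ and on $\{j:r_{kj}\ge9R\}$. A nonzero term therefore requires $R/4<r_{ki}<10R$. For each possible centre $k\in I$, this holds for at most three scales. Thus at most $3N$ pairs $(R,A)$ contribute, each by $O(K^2r_{ii'}^2)$. This proves (19).

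By (17), (19) and the Cauchy–Schwarz inequality, $\|\overline U\|=O(wNK)$. Choose

$$w=\frac{c_0}{NK},\qquad\delta=\frac{c_0}{N^5K^3},$$

with an absolute constant $c_0$ so small that $\|\overline U+\overline V\|\le\frac12$. Then $\eta\asymp1/(NK^2)$, and Lemma 2 gives

$$d=O\bigl(K\sqrt N+\sqrt{NK}\ln(NK)\bigr)=O\bigl(K\sqrt N+\sqrt{NK}\ln N\bigr).$$

Since $K=5\sqrt\kappa$, this is the stated bound. ∎

Theorems 1 and 2 together prove (1).

## 5 Data of comparable size

The proof of Theorem 1 uses $m$ widely separated step lengths. We now show that the order is much smaller when all the linearization errors are comparable.

For data with $D_{ij}>0$ for all $i\ne j$, the *spread* is $\max_{i\ne j}D_{ij}/\min_{i\ne j}D_{ij}$. Under Assumption 1 it is at most $\kappa$ times the squared ratio of the largest to the smallest distance between the points. Let $\tau(m,d)$ be the supremum of the numbers $\tau$ such that all data of spread at most $\tau$, on $m+1$ affinely independent points, have a convex model of order $d$. No bound on the condition number is imposed in this definition.

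**Theorem 3** *Let $m\ge3$, and let $d\ge4$ be even. Then*

$$\frac13\,m^{-1/d}\le\tau(m,d)-1\le\frac{8\mathrm e}{\sinh^2\bigl(\frac1{2d}\ln\frac{m+5}4\bigr)}. \tag{20}$$

*Data of spread at most $\tau$ on $m+1$ affinely independent points have a uniformly convex model of order $O(\sqrt\tau\,\ln(m\tau))$. Consequently,*

$$\tau(m,d)-1\asymp m^{-1/d}\Bigl(1+\frac{d^2}{\ln^2m}\Bigr)\qquad(4\le d\le m). \tag{21}$$

*Proof* *The left inequality in (20).* Put $\alpha=m^{-1/d}$ and $\varpi=1/(1+2^{d-1})\le\frac19$. Let $X$ equal $-\alpha$ with probability $\varpi$ and $\alpha/2$ otherwise. Then

$$\mathbb EX^{d-1}=0,\qquad\mathbb EX\ge\alpha/3,\qquad\gamma:=\mathbb EX^d\le1/m.$$

Multiplying $X$ by an independent biased sign produces any mean in $[-\alpha/3,\alpha/3]$ and preserves the other two moments.

Let numbers $a_{ik}\in[-\alpha/3,\alpha/3]$ be given for $i\ne k$. For each $k$, let $u^k$ be a random vector with $u^k_k=1$ whose other coordinates are independent variables of this kind, with means $-a_{ik}$. For $\psi(t)=t^d/d$ we have

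$$B[\psi,u]_{ij}=\tfrac1du_i^d+\bigl(1-\tfrac1d\bigr)u_j^d-u_iu_j^{d-1}.$$

By independence,

$$\sum_k\mathbb E\,B[\psi,u^k]_{ij}=1+m\gamma+a_{ij}\qquad(i\ne j).$$

So $\mathcal R_d$ contains the cube of half-width $\alpha/3$ about the constant $1+m\gamma\le2$. Any matrix of spread at most $1+\alpha/3$ has a positive multiple in the interior of this cube, and Lemma 1(a) applies.

*The order $O(\sqrt\tau\ln(m\tau))$.* Scale $D$ so that its off-diagonal entries lie in $[2,2\tau]$, and use the maximum norm. If $\|E-D\|\le1$, the off-diagonal entries of $E$ lie in $[1,3\tau]$. Take $\psi$ from Lemma 2 with

$$w=\frac1{3\tau},\qquad\eta=\frac1{24\tau},\qquad\delta=\frac1{12N\tau}.$$

Put $u^k_i=E_{ik}/(3\tau)$, so that $u_k^k=0$ and the other coordinates lie in $[w,1]$.

The entries in column $k$ of $B[\psi,u^k]$ differ from those of $u^k$ by at most $\eta+\delta$. The entries in row $k$ are at most $\eta+\delta$, and all others are at most $\delta$. Hence

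$$\Bigl\|3\tau\sum_kB[\psi,u^k]-E\Bigr\|\le3\tau(2\eta+N\delta)=\frac12.$$

Lemma 1 gives the model, and Lemma 2 gives its order.

*The right inequality in (20).* The obstruction is the Sylvester–Hadamard sign pattern. Let $H=2^\nu$ be the largest power of two with $2H\le m+1$. In $I$ select distinct indices as follows: one index $o$, one index for each $a\in\mathbb F_2^\nu$, and one index $\hat b$ for each nonzero $b\in\mathbb F_2^\nu$.

Given $\tau>1$, put $D_{a\hat b}=\tau$ when $a\cdot b=1$, and let all other off-diagonal entries be $1$. This matrix belongs to the data $x_i=e_i\in\mathbb R^I$, $f_i=0$, $g_j=-\sum_iD_{ij}e_i$. Suppose that $p$ is a convex model of order $d$, and put

$$Q(z)=p\Bigl(e_o+\sum_az_a(e_a-e_o)\Bigr).$$

Then $Q(0)=0$. Convexity and the tangent plane at $e_o$ give $-1\le Q\le0$ on the simplex $z\ge0$, $\sum_az_a\le1$. The tangent plane at $e_{\hat b}$ gives

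$$Q(z)\ge-1-(\tau-1)\sum_{a\cdot b=1}z_a\qquad\text{for all }z.$$

So $Q(z^b)\ge1$ at the point with coordinates $z^b_a=t(-1)^{a\cdot b}/H$, where $t=4/(\tau-1)$.

Write the homogeneous parts of $Q$ as $Q_k(z)=\sum c_{a_1\dots a_k}z_{a_1}\cdots z_{a_k}$, with symmetric coefficients. Let $\mathsf T_d$ be the Chebyshev polynomial, and write $\mathsf T_d(1+2s)=\sum_k\pi_ks^k$. By V. Markov's inequality [10], a polynomial of degree at most $d$ that is bounded by one on $[0,1]$ has $k$th coefficient at most $\pi_k$ in modulus. Thus $|Q_k|\le\pi_k$ on the simplex. The polarization identity

$$k!\,c_{a_1\dots a_k}=\sum_{S\subseteq\{1,\dots,k\}}(-1)^{k-|S|}Q_k\Bigl(\sum_{l\in S}e_{a_l}\Bigr)$$

now gives $|c_{a_1\dots a_k}|\le2^kk^k\pi_k/k!\le(2\mathrm e)^k\pi_k$.

The average of $(-1)^{b\cdot(a_1+\dots+a_k)}$ over $b\ne0$ is $1$ when $a_1+\dots+a_k=0$, and it is $-1/(H-1)$ otherwise. The mean of its modulus over all $k$-tuples is $2/H$. Averaging the inequalities $Q(z^b)\ge1$ therefore yields

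$$1\le\frac2H\sum_{k\ge1}(2\mathrm et)^k\pi_k=\frac2H\bigl(\mathsf T_d(1+4\mathrm et)-1\bigr).$$

Hence $\mathsf T_d(1+4\mathrm et)\ge1+H/2\ge\cosh\ln(1+H)$, which implies

$$\frac{16\mathrm e}{\tau-1}\ge2\sinh^2\frac{\ln(1+H)}{2d}.$$

Since $1+H>(m+5)/4$, this completes the proof of (20).

*Proof of (21).* The upper estimate follows from (20) and the inequality $\sinh^{-2}(x/2)\le4\mathrm e^{-x}(1+1/x)^2$. The lower estimate follows from (20) when $d/\ln m$ is below a large absolute constant. Otherwise, take for $\tau$ a small absolute multiple of $d^2/\ln^2m$. Then $2\le\tau\le m^2$, and the order $O(\sqrt\tau\ln(m\tau))$ is at most $d$. ∎

In particular, the threshold spread for a fourth order model is $1+\Theta(m^{-1/4})$. For any fixed bound $\tau>1$ on the spread, the worst-case order grows like $\ln m$.

## 6 Conclusion

We have bounded the order that a convex tensor model needs to reproduce the memory of a quasi-Newton method on affinely independent points. One pair needs order asymptotic to $j_0\kappa^{1/4}$. Two or more pairs need order $\Theta(\sqrt{m\kappa})$ in the worst case, provided that $\kappa\ge\max\{2,\ln^4m\}$. With the five pairs preferred in [2], a convex fourth order model can already fail to exist at condition number $1.47$.

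Our models are sums of a convex quadratic and convex polynomials in single affine functions. Their Hessians are thus sums of squares, so such a model can be sought by semidefinite programming, as in [1]. The results concern existence and worst-case order. We do not bound the coefficients of the models, and we do not propose the construction as a practical iteration.

For $2\le\kappa<\ln^4m$, the two sides of (1) differ by a factor $O(\kappa^{-1/4}\ln m)$. We have not closed this gap, and we have not determined the order when $\kappa$ is close to one.
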